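\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algpseudocode}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Rad}{\mathfrak{R}_n}
\newcommand{\Mv}{\mathfrak{M}_{\mathrm{val}}}
\newcommand{\Md}{\mathfrak{M}_{\mathrm{dist}}}
\allowdisplaybreaks

\begin{document}
\title{Distributional Policy Evaluation with General Function Approximation:\\ Minimax Rates and an Unavoidable Sample Size Barrier}
\author{Claude}
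\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the minimax rate of distributional policy evaluation with general function classes, jointly in the sample size $n$ and the effective horizon $H$.
The data are independent transitions from the stationary distribution.
We assume only that the return distribution function at each threshold, viewed as a function of the state, lies in a class of metric entropy $O(u^{-p})$.
For every $p>0$, the worst-case squared $1$-Wasserstein risk is
\[
H^2\min\big\{1,\ (H/n)^{2/(2+p)}+Hn^{-2/p}\big\}
\]
up to logarithmic factors, and the value function alone has the same rate.
The first term is the error of regression on $n/H$ complete Monte Carlo returns.
The second is a sample size barrier that no algorithm can remove, and it matters exactly when $p>2$.
The upper bound needs neither convexity nor Bellman completeness.
It rests on a time-reversed temporal difference method, which yields an oracle inequality whose approximation factor does not depend on the horizon.

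\noindent\textbf{Keywords:} distributional reinforcement learning, policy evaluation, general function approximation, metric entropy, minimax rates
\end{abstract}

\section{Introduction}
Distributional policy evaluation (DPE) is the problem of learning the law of the discounted return of a fixed policy at every state of a Markov decision process (MDP) \cite{bdm,bdr}.
Ordinary policy evaluation asks only for the mean of this law.
In tabular MDPs, the two problems have the same minimax sample complexity up to logarithms when distributions are compared in the $1$-Wasserstein distance \cite{rowland,peng24}.

Jin, Peng, Yang and Zhang \cite{jin} asked whether this equivalence survives function approximation.
They model the cumulative distribution function (CDF) at each of $K$ support points as a linear function of state features.
Their sample complexity is free of polynomial factors of $K$ and has the same form as that of linear temporal difference (TD) learning.
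They also use variance reduction to remove a \emph{sample size barrier}, a range of accuracies in which a lower-order term dominates the sample complexity.
They leave nonlinear parameterizations open.

This paper answers the question for arbitrary function classes, measured by their metric entropy. There are two obstacles.

The first concerns the horizon $H$ and is present already for the mean.
Bounds for projected Bellman equations multiply the squared approximation error by a factor of order $H$ \cite{tvr,mou}.
Suppose that a class of entropy $u^{-p}$ is replaced by a net of radius $u$.
Even with an ideal statistical term, such a bound gives relative squared error $Hu^2+Hu^{-p}/n$.
It therefore asks for $H^{1+p/2}\varepsilon^{-2-p}$ samples to reach relative error $\varepsilon$.
We show that this is polynomially suboptimal for every $p>0$.

The second concerns the support size.
A model that picks one function for each of $K$ thresholds has $K$ times the entropy of a value class.
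The thresholds cannot be learned separately, because the Bellman operator shifts them by the random reward.

\subsection{Contributions}
\begin{itemize}
\item We prove that, in the worst case over classes of entropy $O(u^{-p})$,
\[
\widetilde\Theta\big(H\varepsilon^{-2-p}+H^{p/2}\varepsilon^{-p}\big)
\]
transitions are necessary and sufficient for error $\varepsilon H$.
This holds both for the return distribution and for the value function (Theorem~\ref{thm:main}).
To our knowledge the rate is new even for the value function.
\item We prove an oracle inequality with a universal approximation factor (Theorem~\ref{thm:upper}).
The class that contains the truth enters only through the \emph{square} of its entropy integral, and $K$ enters only through $\log K$.
The output is a valid probability distribution at every state.
\item We introduce time-reversed TD learning, which estimates a linear functional of the return distributions with sub-Gaussian error (Theorem~\ref{thm:query}).
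Up to the same squared entropy integral and logarithmic factors, it makes $n$ transitions as useful as $n/H$ complete returns.
\end{itemize}
These results are statistical. The final estimator is not computationally efficient.

\subsection{Organization}
Section~\ref{sec:back} describes the problem and earlier work.
Section~\ref{sec:minimax} states the minimax rate with its lower and upper bounds.
Section~\ref{sec:alg} gives the algorithms, and Section~\ref{sec:end} lists open questions.
Proofs are collected in the appendices.

\section{Backgrounds}\label{sec:back}
\subsection{Notation}
We write $a\lesssim b$ if $a\le Cb$ for a constant $C$.
Constants are universal, except that in statements about entropy $O(u^{-p})$ they may depend on $p$ and on the constants in the entropy conditions.
They never depend on $n$, $H$ or $K$.
The symbols $\widetilde O$ and $\widetilde\Theta$ also hide logarithmic factors.
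The inner product and norm of $L^2[0,1]$ are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$, and $\|\cdot\|_\mu$ is the norm of $L^2(\mu)$.
In an abstract Hilbert space $\HH$ we write $y\cdot y'$ and $|y|$.
All functions are measurable, and ties are broken by fixed measurable rules.

\subsection{Preliminaries}
\paragraph{Distributional Policy Evaluation}
A policy $\pi$ induces a Markov chain on a Polish state space $\cS$, with rewards in $[0,1]$ and a stationary distribution $\mu$.
The discount factor is $\gamma\in[1/2,1)$, and we put $\beta=1-\gamma$ and $H=1/\beta$.
The return $G^\pi(s)=\sum_{t\ge0}\gamma^tr_t$ from $s$ has law $\eta^\pi(s)$ and mean $V^\pi(s)$.
We work with the rescaled CDF
\[
F^\pi(s,x)=\mathbb P\big(G^\pi(s)\le Hx\big),\qquad F^\pi(s)=F^\pi(s,\cdot)\in L^2[0,1].
\]
Extend any $F\in L^2[0,1]$ by $0$ on the left and by $1$ on the right, and set $(T_rF)(x)=F((x-\beta r)/\gamma)$.
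The distributional Bellman equation reads
\begin{equation}\label{eq:bellman}
F^\pi(s)=\E\big[T_rF^\pi(s')\mid s\big].
\end{equation}
If $\bm\eta$ has rescaled CDFs $F(s)$, its Cram\'er and $1$-Wasserstein errors are
\[
\ell_{2,\mu}^2(\bm\eta,\bm\eta^\pi)=H\,\E_{s\sim\mu}\|F(s)-F^\pi(s)\|^2,\qquad
W_{1,\mu}^2(\bm\eta,\bm\eta^\pi)=H^2\,\E_{s\sim\mu}\|F(s)-F^\pi(s)\|_{L^1}^2 .
\]
If $V(s)$ is the mean of $\eta(s)$, then
\begin{equation}\label{eq:metrics}
\|V-V^\pi\|_\mu^2\le W_{1,\mu}^2(\bm\eta,\bm\eta^\pi)\le H\,\ell_{2,\mu}^2(\bm\eta,\bm\eta^\pi).
\end{equation}

\paragraph{Observation Model}
We use the generative model setting of \cite{jin}.
The data are $n\ge2$ independent triples $(s_t,r_t,s_t')$, where $s_t\sim\mu$ and $(r_t,s_t')$ is one step of the chain from $s_t$.
Neither $\mu$ nor the transition law is known.

\paragraph{General Categorical Parameterization}
Let $\cF$ be a known class of functions $\cS\to[0,1]$.
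\begin{assumption}[Realizability]\label{ass:real}
$F^\pi(\cdot,x)\in\cF$ for every $x\in[0,1]$.
\end{assumption}
For $u\in(0,1]$, let $N(u)$ be the least number of $[0,1]$-valued functions that cover $\cF$ to within $u$ in the supremum norm, and let $\cE(u)=1+\log N(u)$.
The truncated entropy integral of $\cF$, in dyadic form, is
\begin{equation}\label{eq:rad}
\Rad=\min_{0\le m\le n}\Big\{2^{-m}+\frac1{\sqrt n}\sum_{k=0}^m2^{-k}\sqrt{\cE(2^{-k})}\Big\}.
\end{equation}
Given functions $\bm f=(f_0,\dots,f_{K-1})$, let $\eta_{\bm f}(s)$ be the signed measure on $\{0,H/K,\dots,H\}$ whose rescaled CDF equals $f_k(s)$ on the cell $[k/K,(k+1)/K)$.
The linear-categorical model of \cite{jin} is the case in which each $f_k$ is affine in the features.

The minimax risks are
\[
\Mv(\cF)=\inf_{\widehat V}\sup\E\|\widehat V-V^\pi\|_\mu^2,\qquad
\Md(\cF)=\inf_{\widehat{\bm\eta}}\sup\E\,W_{1,\mu}^2(\widehat{\bm\eta},\bm\eta^\pi),
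\]
where the suprema run over all instances that satisfy Assumption~\ref{ass:real}.

\subsection{Related Works}
\paragraph{Distributional Policy Evaluation}
Sharp tabular rates are given in \cite{rowland,peng24,kaya}, and linear function approximation is analyzed in \cite{peng25,jin}.
Fitted methods for nonlinear classes are studied in \cite{wu,hong,kuang}.
These allow off-policy data, which we do not, and the analyses of \cite{wu,hong} rely on Bellman completeness.

\paragraph{Value Estimation without Completeness}
Duan, Wang and Wainwright \cite{duan} obtain minimax rates in both $n$ and $H$ for kernel classes.
Van der Laan and Kallus \cite{fqe} treat convex classes with a convergent entropy integral.
Liu et al.\ \cite{liu} select among finitely many value functions, and Xi and Xie \cite{xi} settle horizon exponents for offline control with finite classes.
Mou, Pananjady and Wainwright \cite{mou} show that the approximation factor of projected fixed points cannot be improved when the target is otherwise unrestricted.
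Our second lower bound uses their idea of hiding information in a large state space, and adds a restriction on entropy.
Table~\ref{tab} compares the settings.

\begin{table}[t]
\centering
\caption{Settings of the closest results.}\label{tab}
\begin{tabular}{|c|c|c|c|}
\hline
Paper & Target & Function class & Completeness\\ \hline
\cite{rowland,peng24} & distribution & tabular & automatic\\ \hline
\cite{peng25,jin} & distributional TD fixed point & linear & not needed\\ \hline
\cite{wu,hong} & distribution & general & needed\\ \hline
\cite{duan} & value & kernel & not needed\\ \hline
\cite{fqe} & value & convex, convergent entropy integral & not needed\\ \hline
This work & value and distribution & general, every $p>0$ & not needed\\ \hline
\end{tabular}
\end{table}

\paragraph{Techniques}
Algorithm~\ref{alg:rev} is related to doubly robust and balancing estimators \cite{drl,hw,qmmr}, to minimax value intervals \cite{jh}, and to methods that learn an adjoint Bellman equation \cite{traces,fore}.
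Its potential follows the Bellman function method of harmonic analysis \cite{ntv}.
The online learner uses chaining \cite{cbl,gg} and the projection device of \cite{co}.
The norms in Section~\ref{sec:haar} are truncated energy distances, and contraction in energy distances is known \cite{mmd}.
The regression rate $n^{-2/(2+p)}$ is classical \cite{yb}.
A transition at $p=2$ is known for \emph{misspecified} regression \cite{rst}, whereas ours occurs under realizability.

\section{Minimax Analysis}\label{sec:minimax}
\subsection{The Minimax Rate and the Sample Size Barrier}
\begin{theorem}\label{thm:main}
For every $p>0$ there is $A_p$ such that the following holds for $A\ge A_p$.
Let the suprema below run over all state spaces and all classes with $\cE(u)\le Au^{-p}$ on $(0,1]$.
Then, for all $n\ge2$ and $H\ge2$,
\[
\mathsf r\lesssim\sup_{\cF}\Mv(\cF)\le\sup_{\cF}\Md(\cF)\lesssim\mathsf r\log^6n,
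\qquad
\mathsf r=H^2\min\Big\{1,\Big(\frac Hn\Big)^{\frac2{2+p}}+\frac H{n^{2/p}}\Big\}.
\]
\end{theorem}
Solving for $n$ gives the sample complexity.
\begin{corollary}
For $\varepsilon$ below a constant, the worst-case number of transitions needed for root mean squared error $\varepsilon H$ is $\widetilde\Theta(H\varepsilon^{-2-p}+H^{p/2}\varepsilon^{-p})$, both for $V^\pi$ and for $\bm\eta^\pi$.
\end{corollary}
The two terms are $H\cE(\varepsilon)/\varepsilon^2$ and $\cE(\varepsilon/\sqrt H)$.
The first is $H$ times the sample complexity of regression.
The second requires about one transition for each bit that describes the class at the finer scale $\varepsilon/\sqrt H$.
When $p\le2$, the second term never dominates.
When $p>2$, it dominates for all $\varepsilon\ge H^{-(p-2)/4}$.
Thus a sample size barrier, which \cite{jin} could remove for linear classes, is intrinsic for large classes.
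It affects the mean and the distribution equally.

\subsection{Lower Bound}
Both terms are necessary for the value function.
The first holds for a slight enlargement of \emph{every} class whose entropy has the stated order.
\begin{theorem}\label{thm:lower}
Let $p>0$.
\begin{enumerate}
\item[(a)] Let $\cF_0$ be a class on a space $\cX_0$ with entropy at most $Au^{-p}$.
Suppose that, for some distribution $\mu_1$, some $A'>0$ and all small $u$, it contains $\exp(A'u^{-p})$ functions that are $u$-separated in $L^2(\mu_1)$.
Add three states to $\cX_0$, and let $\cF$ consist of the $[0,1]$-valued functions that equal $c_0+c_1f$ on $\cX_0$, with $f\in\cF_0$ and $|c_0|,|c_1|\le1$.
Then $\cE(u)\lesssim u^{-p}$ and $\Mv(\cF)\gtrsim H^2\min\{1,H/n\}^{2/(2+p)}$.
\item[(b)] For every $n$ and every $H\ge16$, there is a class $\cF$ on a finite state space with $\cE(u)\lesssim u^{-p}$ and $\Mv(\cF)\gtrsim H^2\min\{1,Hn^{-2/p}\}$.
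\end{enumerate}
In both parts, the hard instances also satisfy $V^\pi/H\in\cF$.
\end{theorem}
Appendix~\ref{app:lower} gives the proof.
Part (b) compares a random walk with a walk that reverses direction at every step.
Their values are far apart, although their single steps look alike.

\subsection{Upper Bound}
The upper bound follows from an oracle inequality that holds for every class.
\begin{theorem}\label{thm:upper}
Suppose that Assumption~\ref{ass:real} holds.
Let $K=2^J$ with $J\ge4$, and let $\cG$ be any finite set of functions $\cS\to[0,1]$.
Algorithm~\ref{alg:main} outputs probability distributions $\widehat\eta(s)$ with
\[
\E\,\ell_{2,\mu}^2(\widehat{\bm\eta},\bm\eta^\pi)\lesssim\min_{\bm f\in\cG^K}\ell_{2,\mu}^2(\bm\eta_{\bm f},\bm\eta^\pi)
+H^2J^4\Big(\frac{\log(nK|\cG|)}n+\Rad^2\Big).
\]
If only $V^\pi/H\in\cF$ is assumed, there is an estimator with
\[
\E\|\widehat V-V^\pi\|_\mu^2\lesssim\min_{f\in\cG}\|Hf-V^\pi\|_\mu^2+H^3\Big(\frac{\log(n|\cG|)}n+\Rad^2\Big).
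\]
\end{theorem}
Appendix~\ref{app:upper} proves this theorem and deduces Theorem~\ref{thm:main}.
The approximation error is not multiplied by $H$.
This does not contradict \cite{mou}, because the truth is known to lie in $\cF$, which may be far larger than $\cG$.
The second statement and Theorem~\ref{thm:lower} show that the value function has the same rate under the usual assumption $V^\pi/H\in\cF$.

Parametric classes are covered too.
If $\cE(u)\lesssim d\log(3/u)$, then $\Rad^2\lesssim d/n$, and taking $\cG$ to be a net shows that $\widetilde O(dH/\varepsilon^2)$ transitions give $W_{1,\mu}$ error $\varepsilon H$.

\section{Time-Reversed TD Learning Algorithms}\label{sec:alg}
Least squares uses the responses only through their inner products with functions of the state.
We estimate these inner products from transitions, construct synthetic responses that agree with the estimates, and then run ordinary regression.

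\subsection{Estimating a Linear Functional}
We first consider an abstract Bellman equation in a separable Hilbert space $\HH$.
\begin{assumption}\label{ass:abs}
An unknown function $Y:\cS\to\HH$ satisfies $|Y(s)|\le1$ and $Y(s)=\E[T_rY(s')\mid s]$.
The maps $T_r:\HH\to\HH$ are known and affine, with linear parts $A_r$.
For some $\kappa\in(0,1]$ and all $r$ and $y$,
\[
|A_ry|^2\le(1-\kappa)|y|^2,\qquad|T_ry|^2\le|y|^2+\kappa .
\]
\end{assumption}
For example, $Y=V^\pi/H$ satisfies this with $\HH=\mathbb R$, $T_ry=\beta r+\gamma y$ and $\kappa=\beta$.

An \emph{online learner} outputs a function $f_t:\cS\to\HH$ before round $t$, and then receives a pair $(\tilde s_t,u_t)\in\cS\times\HH$.
It has \emph{complexity $\mathfrak r^2$ for $Y$} if, for every $\lambda>0$, it can be tuned without knowledge of $Y$ so that on every sequence
\begin{equation}\label{eq:regret}
\sum_{t=1}^nu_t\cdot\big(Y(\tilde s_t)-f_t(\tilde s_t)\big)\le\lambda\sum_{t=1}^n|u_t|^2+\frac{n\mathfrak r^2}\lambda .
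\end{equation}

Our goal is to estimate $n^{-1}\sum_tq(s_t')\cdot Y(s_t')$ for a given \emph{query} $q:\cS\to\HH$.
Algorithm~\ref{alg:rev} runs two learners, one trying to make this functional large and the other trying to make it small.
They are coupled through the potential
\begin{equation}\label{eq:U}
U(z)=\frac{|y_1-y_2|^2}{10-|y_1|^2-|y_2|^2},\qquad z=(y_1,y_2)\in\HH^2 .
\end{equation}
Write $\nabla_iU$ for its gradient in $y_i$, and put $\varsigma_1=1$ and $\varsigma_2=-1$.

\begin{algorithm}[ht]
\caption{Time-reversed TD learning}\label{alg:rev}
\begin{algorithmic}[1]
\State Input: a query $q$, and two copies $f^1,f^2$ of a learner with values in the unit ball of $\HH$.
\For{$t=1$ to $n$}
\State Set $y_i=f_t^i(s_t)$, $y_i'=f_t^i(s_t')$, $z=(y_1,y_2)$, $z'=(y_1',y_2')$ and $r=r_t$. For $i=1,2$ compute
\begin{equation}\label{eq:ed}
e_i=\nabla_iU(z)\cdot(T_ry_i'-y_i),\qquad d_i=A_r^*\nabla_iU(z)-\nabla_iU(z').
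\end{equation}
\State Send the pair $\big(s_t',\ d_i+\varsigma_i\kappa q(s_t')\big)$ to learner $i$.
\State Record $L_t=\frac12q(s_t')\cdot(y_1'+y_2')+\frac1{2\kappa}(e_1-e_2)$.
\EndFor
\State Output $\widehat L=n^{-1}\sum_tL_t$.
\end{algorithmic}
\end{algorithm}

The update is made at the \emph{next} state, and it is a TD error for the time-reversed chain with the query as its reward.
The forward TD errors enter only the scalar correction $e_1-e_2$, so the learners never fit them.
This is why their complexity appears as $\mathfrak r^2$ rather than $\mathfrak r$ in the next bound.

\begin{theorem}\label{thm:query}
Suppose that Assumption~\ref{ass:abs} holds and that the learner has complexity $\mathfrak r^2$ for $Y$.
Tune it with a sufficiently small universal constant $\lambda$.
There is a universal $C_0$ such that, for every fixed query $q$ and every $\delta\in(0,1)$, with probability at least $1-\delta$,
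\[
\Big|\widehat L-\frac1n\sum_{t=1}^nq(s_t')\cdot Y(s_t')\Big|
\le C_0\Big(\frac1n\sum_{t=1}^n|q(s_t')|^2+\frac{\log(2/\delta)}{\kappa n}+\frac{\mathfrak r^2}\kappa\Big).
\]
\end{theorem}
Appendix~\ref{app:query} gives the proof.
After rescaling $q$, the first two terms form a sub-Gaussian deviation bound for $\kappa n$ independent samples.

\subsection{From Linear Functionals to Return Distributions}\label{sec:haar}
Applying Theorem~\ref{thm:query} in $L^2[0,1]$, with a union bound over $\cG^K$, would cost a factor $K$.
We avoid it by treating each Haar scale in its own norm.

For $0\le j\le J$ put $\iota_j=2^{-j}$.
Let $\Psi_0$ consist of the constant function $1$.
For $j\ge1$, let $\Psi_j$ consist of the $2^{j-1}$ functions equal to $1$ on the left half of a dyadic interval of length $2\iota_j$, to $-1$ on its right half, and to $0$ elsewhere.
Together these form an orthogonal basis of the step functions on the $K$ cells.
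Let $P_j$ be the orthogonal projection onto the span of $\Psi_j$.

Extend $h\in L^2[0,1]$ by zero on both sides, and write $D_th(x)=h(x)-h(x-t)$.
Let $\HH_j$ be $L^2[0,1]$ with the norm
\begin{equation}\label{eq:norm}
|h|_j^2=\int_0^\infty w_j(t)\,\|D_th\|_{L^2(\mathbb R)}^2\,dt,\qquad w_j(t)=\frac{t^{1/J-2}}{3J}\,\mathbf 1\{t\ge\iota_j\}.
\end{equation}

\begin{proposition}\label{prop:norm}
Each $\HH_j$ is a Hilbert space, and
\begin{equation}\label{eq:compare}
|h|_j^2\le\frac2{J\iota_j}\|h\|^2,\qquad\|P_jh\|^2\le54J\iota_j\,|h|_j^2 .
\end{equation}
There is a known $F_j\in\HH_j$ such that $Y=F^\pi-F_j$ and the maps $y\mapsto T_r(F_j+y)-F_j$ satisfy Assumption~\ref{ass:abs} in $\HH_j$, with $\kappa=1/(JH)$.
\end{proposition}

The queries at level $j$ are
\[
\cQ_j=\Big\{q(s)=\sum_{\psi\in\Psi_j}g_\psi(s)\,\psi\ :\ g_\psi\in\cG-\cG\Big\},\qquad\log|\cQ_j|\le\frac2{\iota_j}\log|\cG| .
\]
The factor $\iota_j$ in the second inequality of \eqref{eq:compare} cancels the factor $1/\iota_j$ in this count.
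Write $\|q\|_n^2=n^{-1}\sum_t\|q(s_t')\|^2$ and $\theta=1/(16(J+1))$.

\begin{algorithm}[ht]
\caption{Regression on synthetic returns}\label{alg:main}
\begin{algorithmic}[1]
\State For each $j$ and each $q\in\cQ_j$, run Algorithm~\ref{alg:rev} in $\HH_j$ to obtain an estimate $\widehat L(q)$ of $n^{-1}\sum_t\langle q(s_t'),F^\pi(s_t')\rangle$. The learner and the scaling are specified in Appendix~\ref{app:oracle}, Step 1.
\State Choose $[0,1]$-valued step functions $Z_1,\dots,Z_n$ on the $K$ cells that minimize
\[
\max_j\max_{q\in\cQ_j}\Big\{\Big|\frac1n\sum_t\langle q(s_t'),Z_t\rangle-\widehat L(q)\Big|-\theta\|q\|_n^2\Big\}.
\]
\State For each $k$, choose $\widehat f_k\in\cG$ that minimizes $\sum_t(f(s_t')-Z_t(k/K))^2$.
\State For each $s$, project $(\widehat f_k(s))_{k<K}$ onto $\{0\le v_0\le\dots\le v_{K-1}\le1\}$. Output the distribution $\widehat\eta(s)$ with this CDF.
\end{algorithmic}
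\end{algorithm}

\section{Concluding Remarks}\label{sec:end}
For every polynomial growth of metric entropy, the return distribution and its mean have the same worst-case rate up to logarithms, at all sample sizes and horizons.
Independent transitions match Monte Carlo regression when $p\le2$, and face an additional barrier when $p>2$.
Three questions remain.
\begin{itemize}
\item Algorithm~\ref{alg:main} uses exponentially many queries. For which classes can the rate be attained in polynomial time?
\item Theorem~\ref{thm:lower}(b) uses a class built for the purpose. The exact size of the barrier for a given class, such as a H\"older ball with $p>2$, is not determined here.
\item We use supremum-norm entropy and lose powers of $\log n$. We do not know whether uniform $L^2$ entropy suffices, or whether any logarithm is needed.
\end{itemize}

\appendix
\section{Technical Lemmas}
\begin{lemma}\label{lem:mart}
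Let $\xi_t$ be martingale differences with $|\lambda\xi_t|\le1/2$, where $\lambda>0$.
With probability at least $1-\delta$, $\sum_{t\le n}\xi_t\le\lambda\sum_{t\le n}\xi_t^2+\lambda^{-1}\log(1/\delta)$.
\end{lemma}
\begin{proof}
Since $e^{x-x^2}\le1+x$ for $|x|\le1/2$, we have $\E\exp\sum_t(\lambda\xi_t-\lambda^2\xi_t^2)\le1$. Apply Markov's inequality.
\end{proof}

\begin{lemma}\label{lem:chain}
There is a real-valued learner with complexity $10\Rad^2$ for all $f\in\cF$ simultaneously.
\end{lemma}
\begin{proof}
Let $m$ attain the minimum in \eqref{eq:rad}, and write $\cE_k=\cE(2^{-k})$ and $S=\sum_tu_t^2$.
Let $\mathcal N_k$ be a smallest $2^{-k}$-cover of $\cF$, and let $\mathcal N_{-1}=\{0\}$.
Let $\mathcal L_k$ consist of the elements of $\mathcal N_k-\mathcal N_{k-1}$ with supremum norm at most $3\cdot2^{-k}$.
Then $\log|\mathcal L_k|\le2\cE_k$, and every $f\in\cF$ is within $2^{-m}$ of a sum $g_0+\dots+g_m$ with $g_k\in\mathcal L_k$.

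On $\mathcal L_k$, give $g$ a weight proportional to $\exp(\tau_k\sum_{l<t}u_lg(\tilde s_l))$, where $\tau_k=\tau2^k\sqrt{\cE_k}$.
Output the sum over $k$ of the weighted averages.
By Hoeffding's lemma, the regret at level $k$ is at most $2\cE_k/\tau_k+\frac92\tau_k4^{-k}S$.
The remainder contributes at most $2^{-m}\sqrt{nS}\le2^{-m}\sqrt n\,(1/\tau+\tau S)$.
The total is at most $\sqrt n\,\Rad(2/\tau+5\tau S)$.
Take $\tau=\lambda/(5\sqrt n\,\Rad)$.
\end{proof}

\begin{lemma}\label{lem:proj}
If $|Y(s)|\le1$ for all $s$, a learner with complexity $\mathfrak r^2$ for $Y$ can be converted into one with values in the unit ball and complexity $4\mathfrak r^2$.
\end{lemma}
\begin{proof}
Project the output pointwise onto the unit ball.
On receiving $(s,u)$, let $\tilde y$ be the original output at $s$ and $y$ its projection.
Let $\nu$ be the unit vector along $\tilde y-y$, or $0$ if $\tilde y=y$.
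Pass $\tilde u=u-|u|\nu$ to the original learner, tuned with $\lambda/4$.
Since $\nu\cdot(y-Y(s))\ge0$,
\[
\tilde u\cdot(Y(s)-\tilde y)\ge u\cdot(Y(s)-y)-u\cdot(\tilde y-y)+|u|\,|\tilde y-y|\ge u\cdot(Y(s)-y).
\]
The claim follows from $|\tilde u|\le2|u|$.
\end{proof}

\section{Proof for Time-Reversed TD Learning}\label{app:query}
\subsection{The Potential}
Let $T_r$ act on $\HH^2$ coordinatewise, and define
\[
B(z,z')=U(z')-U(z)-\nabla U(z)\cdot(T_rz'-z)=U(z')-U(z)-e_1-e_2 .
\]
This one quantity controls every error term in the analysis.
\begin{lemma}\label{lem:pot}
If $y_1,y_2,y_1',y_2'$ lie in the unit ball, then with $e_i,d_i$ as in \eqref{eq:ed},
\[
\kappa|y_1'-y_2'|^2+e_1^2+e_2^2+|d_1|^2+|d_2|^2+\big(U(z')-U(z)\big)^2\lesssim B(z,z')\lesssim1 .
\]
\end{lemma}
\begin{proof}
Put $\rho(z)=10-|z|^2$ and $a=a(z)=(y_1-y_2)/\rho(z)$.
Then $|a|\le1/4$ and $\nabla_iU(z)=2\varsigma_ia+2|a|^2y_i$, so $|\nabla_iU(z)|\le3|a|$.

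With $a$ fixed, consider the quadratic $\phi(\zeta)=2a\cdot(\zeta_1-\zeta_2)-|a|^2\rho(\zeta)$.
It has the same value and gradient as $U$ at $z$, and $U(\zeta)-\phi(\zeta)=\rho(\zeta)|a(\zeta)-a|^2$.
Hence, whenever $\rho(\zeta)>0$,
\begin{equation}\label{eq:breg}
U(\zeta)-U(z)-\nabla U(z)\cdot(\zeta-z)\ge|a|^2|\zeta-z|^2 .
\end{equation}
If $|\zeta|\le2$, then $\rho(\zeta)\ge6$, and Assumption~\ref{ass:abs} gives $\rho(T_r\zeta)\ge\rho(\zeta)-2\kappa\ge(1-\kappa/3)\rho(\zeta)$.
Therefore
\[
U(T_r\zeta)\le\frac{1-\kappa}{1-\kappa/3}\,U(\zeta)\le(1-\kappa/2)\,U(\zeta).
\]
Combining this with \eqref{eq:breg} at the point $T_r\zeta$ yields
\begin{equation}\label{eq:B}
B(z,\zeta)\ge|a|^2|T_r\zeta-z|^2+\frac\kappa2U(\zeta)\ge0\qquad\text{for all }|\zeta|\le2 .
\end{equation}
Write $B=B(z,z')$. Taking $\zeta=z'$ gives $e_i^2\le9B$ and $\kappa|y_1'-y_2'|^2\le20B$.

The gradient of $B(z,\cdot)$ at $z'$ is $-d$, where $d=(d_1,d_2)$ and $|d|\lesssim1$.
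The Hessian of $B(z,\cdot)$ is that of $U$, which is bounded by a universal constant on $\{|\zeta|\le2\}$.
Since $|z'|\le\sqrt2$, there is a universal $c>0$ such that $|z'+cd|\le2$ and
\[
0\le B(z,z'+cd)\le B-\tfrac c2|d|^2 .
\]
Thus $|d|^2\lesssim B$.
Finally, every term in the definition of $B$ is bounded, so $B\lesssim1$.
Hence $(U(z')-U(z))^2=(B+e_1+e_2)^2\lesssim B$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:query}}
In round $t$ write $Y'=Y(s_t')$, $q'=q(s_t')$, $u_i=d_i+\varsigma_i\kappa q'$ and $B=B(z,z')$.
Define $X_0=U(z')-U(z)$ and, for $i=1,2$,
\[
X_i=e_i+d_i\cdot(Y'-y_i')=\nabla_iU(z)\cdot(T_rY'-y_i)-\nabla_iU(z')\cdot(Y'-y_i').
\]
Condition on the earlier transitions, so that $f_t^1$ and $f_t^2$ are fixed functions.
By the Bellman equation, $T_rY'$ may be replaced by $Y(s_t)$ when taking the mean of $X_i$.
After this replacement, each of $X_0,X_1,X_2$ is the difference of the values of one function at $s_t$ and at $s_t'$.
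Both states have law $\mu$, so all three variables have conditional mean zero.

Since $e_1+e_2=X_0-B$, the definition of $L_t$ gives, for $i=1,2$,
\begin{equation}\label{eq:identity}
\varsigma_i\kappa\,(q'\cdot Y'-L_t)=u_i\cdot(Y'-y_i')+\Big(\frac{X_0}2-X_i\Big)+\frac\kappa2\,q'\cdot(y_1'-y_2')-\frac B2 .
\end{equation}
We sum over $t$ and bound the first three terms on the right.
By \eqref{eq:regret},
\[
\sum_tu_i\cdot(Y'-y_i')\le2\lambda\sum_t\big(|d_i|^2+\kappa|q'|^2\big)+\frac{n\mathfrak r^2}\lambda .
\]
Since $|Y'-y_i'|\le2$, Lemma~\ref{lem:pot} gives $(X_0/2-X_i)^2\lesssim B\lesssim1$.
For small $\lambda$, Lemma~\ref{lem:mart} then shows that, with probability at least $1-\delta/2$,
\[
\sum_t\Big(\frac{X_0}2-X_i\Big)\le\lambda\sum_t\Big(\frac{X_0}2-X_i\Big)^2+\frac{\log(2/\delta)}\lambda .
\]
Young's inequality bounds the third term by $\lambda\kappa|y_1'-y_2'|^2+\kappa|q'|^2/\lambda$.

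By Lemma~\ref{lem:pot}, a small universal $\lambda$ ensures that
\[
\lambda\Big(2|d_i|^2+\big(X_0/2-X_i\big)^2+\kappa|y_1'-y_2'|^2\Big)\le\frac B2 .
\]
These terms are therefore absorbed by the last term of \eqref{eq:identity}.
With probability at least $1-\delta$, we obtain for both $i$
\[
\varsigma_i\kappa\sum_t(q'\cdot Y'-L_t)\le C_0\Big(\kappa\sum_t|q'|^2+n\mathfrak r^2+\log(2/\delta)\Big).
\]
Dividing by $\kappa n$ proves the theorem.\qed

\section{Proof of the Upper Bound}\label{app:upper}
\subsection{Proof of Proposition~\ref{prop:norm}}
Drop the index $j$ from $w$, $\iota$ and $|\cdot|$.
In this subsection $\|\cdot\|$ also denotes the norm of $L^2(\mathbb R)$.

\paragraph{Comparison of norms}
Since $J\ge4$, we have $\int w\le4/(9J\iota)$.
With $\|D_th\|\le2\|h\|$, this gives the first inequality in \eqref{eq:compare}.
For $t\ge1$ we have $\|D_th\|^2=2\|h\|^2$, so $|h|^2\ge\frac2{3J}\|h\|^2$.
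Thus the two norms are equivalent, and the second inequality holds for $j=0$.

Let $j\ge1$. For $\psi\in\Psi_j$, the number $-\langle h,\psi\rangle$ is the integral of $D_\iota h$ over the right half of the support of $\psi$.
By the Cauchy--Schwarz inequality, $\|P_jh\|^2\le\frac12\|D_\iota h\|^2$.
Also $\|D_\iota h\|\le\|D_th\|+\|D_{t+\iota}h\|$.
Square this and average over $t\in[\iota,2\iota]$.
On $[\iota,3\iota]$ we have $t^{1/J}\ge1/2$, hence $w\ge1/(54J\iota^2)$. So
\[
\|P_jh\|^2\le\frac1\iota\int_\iota^{3\iota}\|D_th\|^2\,dt\le54J\iota\,|h|^2 .
\]

\paragraph{Choice of the center}
For any $F\in L^2[0,1]$, extended by $0$ on the left and $1$ on the right, let
\[
v_t(F)=\int_{\mathbb R}D_tF\,(1-D_tF)\,dx,\qquad\cV(F)=\int_0^\infty w(t)\,v_t(F)\,dt .
\]
We have $\int D_tF\,dx=t$, and the integrand of $v_t$ vanishes outside $[0,1]\cup[t,t+1]$.
Hence $v_t(F)\le\min\{t,1\}$ for every $F$, and $v_t(F)\ge0$ when $F$ is a CDF.
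In particular $\cV\le\frac1{3J}(J+\frac43)\le1$ everywhere, and $\cV\ge0$ on CDFs.

Expanding the square shows that $\cV(F)+|F|^2$ is a continuous affine function of $F\in\HH_j$.
By the Riesz representation theorem, there is $F_j$ with
\[
\cV(F)=\cV(F_j)-|F-F_j|^2\qquad\text{for all }F .
\]
It follows that $|F^\pi(s)-F_j|\le1$.
The Bellman equation for $Y=F^\pi-F_j$ is \eqref{eq:bellman}.

\paragraph{Action of $T_r$}
A change of variables gives $\|D_tA_rh\|^2=\gamma\|D_{t/\gamma}h\|^2$ and $v_t(T_rF)=\gamma v_{t/\gamma}(F)$.
So applying $A_r$ inside $|\cdot|^2$, or $T_r$ inside $\cV$, replaces the weight $w(t)$ by
\[
w^+(t)=\gamma^2w(\gamma t)\le\gamma^{1/J}w(t)\le(1-\kappa)\,w(t),\qquad\kappa=\beta/J .
\]
This proves $|A_rh|^2\le(1-\kappa)|h|^2$.
Since $w\ge w^+$ and $\gamma\ge1/2$, every $F$ satisfies
\begin{align*}
|T_rF-F_j|^2-|F-F_j|^2&=\int(w-w^+)\,v_t(F)\,dt\le\int(w-w^+)\min\{t,1\}\,dt\\
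&=\int w(t)\big(\min\{t,1\}-\min\{t,\gamma\}\big)\,dt\le\beta\int_{1/2}^\infty w(t)\,dt\le\kappa .
\end{align*}
This is the last condition of Assumption~\ref{ass:abs}.\qed

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:oracle}
\paragraph{Step 1: the queries}
Fix $j$ and write $\iota=\iota_j$.
We build an $\HH_j$-valued learner by running one copy of Lemma~\ref{lem:chain} for each $x\in[0,1]$.
On receiving $(s,u)$, let $\bar u\in L^2[0,1]$ satisfy $\langle\bar u,h\rangle=u\cdot h$ for all $h$, and pass $(s,\bar u(x))$ to copy $x$.
The outputs are bounded and continuous in the inputs $\bar u(x)$, so they form an element of $L^2[0,1]$ at each state. We subtract $F_j$ from it.

By \eqref{eq:compare}, $\|\bar u\|^2\le2|u|_j^2/(J\iota)$.
Integrate the regret bound for $F^\pi(\cdot,x)\in\cF$ over $x$, and apply Lemma~\ref{lem:proj}.
This gives a learner with values in the unit ball whose complexity for $Y=F^\pi-F_j$ is
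\[
\mathfrak r^2=80\,\Rad^2/(J\iota).
\]

For $q\in\cQ_j$, let $\tilde q(s)\in\HH_j$ satisfy $\tilde q(s)\cdot h=\langle q(s),h\rangle$ for all $h$.
Since $q(s)=P_jq(s)$, \eqref{eq:compare} gives $|\tilde q(s)|_j^2\le54J\iota\|q(s)\|^2$.
Run Algorithm~\ref{alg:rev} with the query $\tau\tilde q$, where $\tau=\theta/(54C_0J\iota)$.
Let $\widehat L(q)$ be the output divided by $\tau$, plus $n^{-1}\sum_t\langle q(s_t'),F_j\rangle$.

Apply Theorem~\ref{thm:query} with $\delta=1/(n(J+1)|\cQ_j|)$, and note that $1/(\tau\kappa)\lesssim J^3H\iota$.
On an event $\Omega$ of probability at least $1-1/n$, all queries at all levels satisfy
\begin{equation}\label{eq:queries}
\Big|\widehat L(q)-\frac1n\sum_t\langle q(s_t'),F^\pi(s_t')\rangle\Big|\le\theta\|q\|_n^2+\xi,
\qquad\xi=CJ^3H\Big(\frac{\log(nK|\cG|)}n+\Rad^2\Big),
\end{equation}
where $C$ is universal.

\paragraph{Step 2: the synthetic returns}
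Let $\bar F(s)$ be the step function of cell averages of $F^\pi(s)$.
It has the same inner products with all queries as $F^\pi(s)$.
On $\Omega$, the choice $Z_t=\bar F(s_t')$ therefore makes the objective in line 2 of Algorithm~\ref{alg:main} at most $\xi$.
So the residuals $N_t=Z_t-\bar F(s_t')$ of the minimizer satisfy, for every query,
\begin{equation}\label{eq:resid}
\frac1n\sum_t\langle q(s_t'),N_t\rangle\le2\theta\|q\|_n^2+2\xi .
\end{equation}
Identify a function $g$ on $\cS$ with the vector $(g(s_t'))_{t\le n}$.
On $\mathbb R^n$ use the inner product $\langle v,v'\rangle_n=n^{-1}\sum_tv_tv_t'$ and its norm $\|\cdot\|_n$.
Expand $N(x)=(N_t(x))_{t\le n}$ as $\sum_\psi c_\psi\psi(x)$ with $c_\psi\in\mathbb R^n$, and put
\[
\Gamma_\psi=\max_{g\in\cG-\cG}\big\{|\langle g,c_\psi\rangle_n|-2\theta\|g\|_n^2\big\}.
\]
The set $\cG-\cG$ is symmetric, and a query chooses each $g_\psi$ freely.
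Maximizing over $q\in\cQ_j$ in \eqref{eq:resid} thus gives $\sum_{\psi\in\Psi_j}\|\psi\|^2\Gamma_\psi\le2\xi$.
At each $x\in[0,1)$, exactly one $\psi$ per level is nonzero, and it equals $\pm1$.
With $\Gamma(x)=\sum_\psi\psi(x)^2\Gamma_\psi$ we conclude that
\begin{equation}\label{eq:Gamma}
\langle g,N(x)\rangle_n\le\tfrac18\|g\|_n^2+\Gamma(x)\quad\text{for all }g\in\cG-\cG,\qquad\int_0^1\Gamma(x)\,dx\le2(J+1)\xi .
\end{equation}

\paragraph{Step 3: regression}
Fix $\bm f\in\cG^K$. For $x$ in cell $k$, write $f_x=f_k$ and $g_x=\widehat f_k-f_k$.
On $\Omega$, the optimality of $\widehat f_k$ and \eqref{eq:Gamma} give
\[
\|g_x\|_n^2\le2\langle g_x,N(x)\rangle_n+2\langle g_x,\bar F(\cdot,x)-f_x\rangle_n
\le\tfrac12\|g_x\|_n^2+2\Gamma(x)+4\|\bar F(\cdot,x)-f_x\|_n^2 .
\]
Off $\Omega$ we have $\|g_x\|_n\le1$.
Integrating, taking expectations and using Jensen's inequality on each cell, we get
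\[
\E\int_0^1\|g_x\|_n^2\,dx\le8(J+1)\xi+\frac1n+8\int_0^1\|F^\pi(\cdot,x)-f_x\|_\mu^2\,dx .
\]
For a fixed $g$ with $|g|\le1$, the inequality $e^{-y}\le1-y/2$ on $[0,1]$ gives $\E\exp\{n(\frac12\|g\|_\mu^2-\|g\|_n^2)\}\le1$.
Since $g_x$ takes at most $|\cG|$ values, Jensen's inequality gives
\[
\E\|g_x\|_\mu^2\le2\,\E\|g_x\|_n^2+\frac{2\log|\cG|}n .
\]
The triangle inequality now proves the stated bound for $\bm\eta_{\widehat{\bm f}}$.

The projection in line 4 does not increase the error.
Indeed, $\bar F(s)$ belongs to the convex set onto which we project, and $F^\pi(s)-\bar F(s)$ is orthogonal to all step functions.

\paragraph{The value function}
Take $\HH=\mathbb R$, $Y=V^\pi/H$ and $\kappa=\beta$.
Lemmas~\ref{lem:chain} and~\ref{lem:proj} give $\mathfrak r^2=40\Rad^2$.
Use the single family of queries $\cG-\cG$, with $\theta=1/16$ and $\tau=\theta/C_0$.
Theorem~\ref{thm:query} gives the scalar form of \eqref{eq:queries} with $\xi\lesssim H(\log(n|\cG|)/n+\Rad^2)$.
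Steps 2 and 3 apply with one cell and one level. Output $\widehat V=H\widehat f_0$.\qed

\subsection{Proof of Theorem~\ref{thm:main}}
The middle inequality follows from \eqref{eq:metrics}.

For the upper bound, the case $n\le H$ is trivial because $W_1\le H$.
Let $n>H$ and $u=(H/n)^{1/(2+p)}$.
Let $\cG$ be a smallest $u$-cover of $\cF$, and let $K$ be a power of two in $[8n,16n)$.
Choose $f_k\in\cG$ within $u$ of $F^\pi(\cdot,k/K)$.
Since $F^\pi(s)$ is monotone with values in $[0,1]$,
\[
\ell_{2,\mu}^2(\bm\eta_{\bm f},\bm\eta^\pi)\le2H(u^2+1/K).
\]
Taking $m=\lceil\log_2n/\max\{2,p\}\rceil$ in \eqref{eq:rad} gives $\Rad\lesssim n^{-1/\max\{2,p\}}\log n$.
Theorem~\ref{thm:upper} and \eqref{eq:metrics} now yield
\[
\E\,W_{1,\mu}^2(\widehat{\bm\eta},\bm\eta^\pi)\lesssim H^2\Big(u^2+\frac{Hu^{-p}}n+\frac H{n^{2/p}}\Big)\log^6n .
\]
Here $Hu^{-p}/n=u^2$. Together with $W_1\le H$, this proves the upper bound.

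For the lower bound, let $\cF_0$ be the $[0,1]$-valued functions in a H\"older ball of smoothness $1/p$ on $[0,1]$.
Its supremum-norm entropy is $O(u^{-p})$ \cite{kt}.
For small $u$ it contains $\exp(A'u^{-p})$ functions that are $u$-separated in $L^2[0,1]$ \cite[Section 2.6]{tsy}.
Theorem~\ref{thm:lower}(a) gives the first term, and Theorem~\ref{thm:lower}(b) gives the second when $H\ge16$.
When $H<16$, the second term is at most $16$ times the first.\qed

\section{Proof of the Lower Bound}\label{app:lower}
\subsection{A Family of Chains}
Take a space $\cX$, a distribution $\mu_0$ on it, a Markov kernel $Q$ that preserves $\mu_0$, and a function $\varphi:\cX\to[0,1]$ with $\mu_0$-mean $1/2$.
Add two states $\oplus$ and $\ominus$, and define a chain as follows.
\begin{itemize}
\item From $s\in\cX$, it moves according to $Q$ with probability $\gamma$, to $\oplus$ with probability $\beta\varphi(s)$, and to $\ominus$ otherwise.
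\item From $\oplus$ or $\ominus$, it stays with probability $\gamma$ and otherwise restarts from $\mu_0$.
\item The reward is $1$ at $\oplus$ and $0$ elsewhere.
\end{itemize}
The stationary distribution is $\mu=\frac12\mu_0+\frac14\delta_\oplus+\frac14\delta_\ominus$.

After a restart, the position in $\cX$ has law $\mu_0$ at all times, so the next exit is a fair coin independent of its time.
Hence the rescaled return CDFs $F_\oplus,F_\ominus$ depend only on $\gamma$.
Also $V^\pi(\oplus)-V^\pi(\ominus)=1/(1-\gamma^2)$.
For $s\in\cX$, conditioning on the exit time gives
\begin{align}
F^\pi(s,x)&=\sum_{t\ge0}\beta\gamma^t\Big[F_\ominus(\gamma^{-t-1}x)+(F_\oplus-F_\ominus)(\gamma^{-t-1}x)\;Q^t\varphi(s)\Big],\label{eq:slice}\\
V^\pi(s)&=c(\gamma)+\frac{\gamma H}{(1+\gamma)^2}\,\bar\varphi(s),\qquad\bar\varphi=(1-\gamma^2)\sum_{t\ge0}\gamma^{2t}Q^t\varphi .\label{eq:value}
\end{align}
Here $c(\gamma)$ depends only on $\gamma$, and the factor in front of $\bar\varphi$ is at least $2H/9$.
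Since $V^\pi/H=\int_0^1(1-F^\pi(\cdot,x))\,dx$, the function $V^\pi/H$ has the same form as the functions $F^\pi(\cdot,x)$ in both constructions below.

\subsection{Proof of Theorem~\ref{thm:lower}(a)}
An element of $\cF$ is described by an element of $\cF_0$ and five bounded numbers, so $\cE(u)\lesssim u^{-p}$.

Let $\cX=\cX_0\cup\{\circ\}$ and $\mu_0=\frac12\mu_1+\frac12\delta_\circ$, and let $Q$ be the identity.
For $f\in\cF_0$, put $\varphi=\frac14+\frac12f$ on $\cX_0$ and $\varphi(\circ)=1-\int\varphi\,d\mu_1$.
Then $\varphi$ has mean $1/2$ and values in $[1/4,3/4]$.
By \eqref{eq:slice}, Assumption~\ref{ass:real} holds.

Fix $C$ with $AC^{-p}\le A'/2$, and cover $\cF_0$ by supremum-norm balls of radius $Cu$.
For small $u$, one ball contains at least $\exp(A'u^{-p}/2)$ functions that are $u$-separated in $L^2(\mu_1)$.
By \eqref{eq:value}, their value functions are separated by order $Hu$ in $L^2(\mu)$.

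These instances share $\mu$ and differ only in the outcome of an exit, which has probability at most $\beta$.
So the Kullback--Leibler divergence between any two of their sample laws is $O(n\beta u^2)$.
Take $u=c\min\{1,H/n\}^{1/(2+p)}$, so that $n\beta u^2\le c^{2+p}u^{-p}$.
For a small constant $c$, Fano's inequality gives $\Mv(\cF)\gtrsim H^2u^2$.\qed

\subsection{Proof of Theorem~\ref{thm:lower}(b)}
\paragraph{The instances}
Put $L=\lfloor\sqrt H\rfloor\ge4$, $\omega=2\pi/L$, $M=16n^2$ and $a=\frac12\min\{1,Ln^{-1/p}\}$.
Let $\mu_0$ be uniform on $\cX=\mathbb Z_L\times\{1,\dots,M\}\times\{\pm1\}$, and let $\varphi(i,k,b)=\frac12+a\cos(\omega i)$.

A hidden vector $\sigma\in\{\pm1\}^M$ gives the state $(i,k,b)$ the direction $v=b\sigma_k$.
The kernel $Q$ moves to $(i+v,k',b')$ with $k'$ uniform.
Under hypothesis $h=0$, the sign $b'$ is uniform.
Under hypothesis $h=1$, we set $b'=-v\sigma_{k'}$, so the direction reverses.
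Both kernels preserve $\mu_0$.
We restrict $\sigma$ to a list $\Sigma$ of $4^{n+2}$ vectors, chosen below.

For $h=0$, the coordinate $i$ is a simple random walk after its first step.
For $h=1$, it alternates between $i$ and $i+v$.
In both cases
\[
Q^t\varphi=\tfrac12+a_t\cos(\omega i)+a_t'\,v\sin(\omega i),\qquad|a_t'|\le\alpha:=a\omega\le\pi n^{-1/p}.
\]
Here $a_t=a\cos^t\omega$ for $h=0$.
For $h=1$, $a_t=a$ when $t$ is even and $a_t=a\cos\omega\ge0$ when $t$ is odd.

\paragraph{Entropy}
Let $\cF$ consist of the $[0,1]$-valued functions whose restriction to $\cX$ is
\[
c_0+c_1\cos(\omega i)+c_2\,b\sigma_k\sin(\omega i),\qquad|c_0|,|c_1|\le1,\quad|c_2|\le\alpha,\quad\sigma\in\Sigma .
\]
By \eqref{eq:slice}, all instances satisfy Assumption~\ref{ass:real}.
For $u\ge2\alpha$ a cover may ignore the last term, so $\cE(u)\lesssim\log(2/u)$.
For $u<2\alpha$ we have $n\le(2\pi/u)^p$, so $\cE(u)\lesssim\log(2/u)+n\lesssim u^{-p}$.

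\paragraph{Separation}
The coefficient of $\cos(\omega i)$ in $\bar\varphi$ does not depend on $\sigma$.
For $h=1$ it is at least $a/2$.
Since $1-\cos\omega\ge8/L^2\ge8\beta$, for $h=0$ it is
\[
\frac{a(1-\gamma^2)}{1-\gamma^2\cos\omega}\le\frac{2a\beta}{1-\cos\omega}\le\frac a4 .
\]
The other terms of $\bar\varphi$ are orthogonal to $\cos(\omega i)$.
By \eqref{eq:value}, any two value functions with different $h$ are at distance at least of order $aH$ in $L^2(\mu)$.

\paragraph{Indistinguishability}
Let $P_{h,\sigma}$ be the law of the sample.
Let $R$ be its law when $Q$ instead moves to a uniformly random $(i\pm1,k',b')$.
The ratio $P_{h,\sigma}/R$ is the product, over the observed $Q$-steps $(i,k,b)\to(i+v,k',b')$, of the factors
\[
1+vb\sigma_k\quad\text{if }h=0,\qquad(1+vb\sigma_k)(1-vb'\sigma_{k'})\quad\text{if }h=1 .
\]
In particular $P_{h,\sigma}\le4^nR$.

Let $\bar P_h$ be the average of $P_{h,\sigma}$ over all $\sigma\in\{\pm1\}^M$.
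On samples in which no label $k$ occurs twice, the signs in the product are independent, so $\bar P_h=R$ there.
Under $R$ there are at most $2n$ labels, and they are independent and uniform.
Hence $\mathrm{TV}(\bar P_h,R)\le2n^2/M=1/8$.

We now use soft covering \cite{wyner}.
Draw the $4^{n+2}$ entries of $\Sigma$ independently and uniformly, and let $P_{h,\Sigma}$ be the average of $P_{h,\sigma}$ over the list.
Summing over the possible samples $o$,
\[
\E_\Sigma\,\mathrm{TV}(P_{h,\Sigma},\bar P_h)\le\frac12\sum_o\sqrt{4^{-n-2}\,\E_\sigma P_{h,\sigma}(o)^2}
\le\frac18\sum_o\sqrt{R(o)\bar P_h(o)}\le\frac18 .
\]
So some list makes the sum of these two distances at most $1/4$.
For that list, $\mathrm{TV}(P_{0,\Sigma},P_{1,\Sigma})\le1/2$.
Le Cam's method for two mixtures gives
\[
\Mv(\cF)\gtrsim a^2H^2\gtrsim H^2\min\{1,Hn^{-2/p}\},
\]
which completes the proof.\qed

\end{document}
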